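# A SHARP LOGARITHMIC LIMIT FOR SIMULTANEOUS APPROXIMATION BY A CLASS OF ANALYTIC NETWORKS WITH ONE THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hahm and Hong approximated a function in $C^r[-1,1]$ and its derivative with the orders $n^{-r}$ and $n^{1-r}$, using $n$ neurons that share one threshold. We determine how far such networks can improve on these orders when the activation function is real analytic on $\mathbb R$ and is the sum of a bounded function and a function whose derivative has bounded variation. The weights and coefficients are unrestricted. For infinitely many $n$, the worst-case error for the derivative is at least $c_r(n\log n)^{1-r}$, and networks with derivative bounded by $n$ have worst-case error at least $c_r(n\log n)^{-r}$ for the function. We construct a convex activation function in this class which attains both orders for all $n\ge2$ and all $r$. The lower bounds fail if analyticity is weakened to infinite differentiability, or bounded variation to boundedness.

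AMS Mathematics Subject Classification : 41A25, 41A28, 41A46

Key words and phrases : Simultaneous Approximation, Lower Bound, Fixed Threshold, Analytic Activation Function

## 1. Introduction

This paper concerns the best possible degree of simultaneous approximation by networks with one hidden layer and one threshold. Such a network has the form

$$N(x)=\sum_{i=1}^n c_i\psi(a_ix+b), \tag{1.1}$$

where the activation function $\psi$ and the threshold $b$ are fixed, and $a_i,c_i$ are arbitrary real numbers. We write $\Psi^b_{\psi,n}$ for the set of these networks.

The density problem for networks with free thresholds was settled by Leshno, Lin, Pinkus and Schocken [9]. For the complexity problem, Mhaskar [15] showed that one threshold suffices to reach the order of polynomial approximation if

$$\psi\in C^\infty(\mathbb R)\quad\text{and}\quad \psi^{(k)}(b)\ne0\ \text{ for all }k\ge0. \tag{1.2}$$

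Under this assumption, Hahm and Hong [7] used networks (1.1) to approximate $f\in C^r[-1,1]$ and $f'$ simultaneously, with uniform errors $O(n^{-r})$ and $O(n^{1-r})$.

The lower bounds known to us need further assumptions. DeVore, Howard and Micchelli [4] require the parameters to depend continuously on $f$, and Attali [1] restricts their size. Maiorov and Meir [13] and Goebbels [5] treat particular activation functions. The closest result is that of [5], where the order $n^{-r}$ is shown to be sharp for the inverse tangent, and sharp up to a logarithmic factor for the logistic function.

With free thresholds, no lower bound can hold for all analytic sigmoids. Maiorov and Pinkus [14] constructed an increasing analytic sigmoid for which three neurons are dense in $C[-1,1]$; see also [6]. Li, Yang and Zhang [10] recently obtained results of this kind for derivatives, using deeper networks.

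We show that this cannot happen for the networks (1.1). Call $\psi$ *admissible* if it is real analytic on $\mathbb R$ and $\psi=\psi_1+\psi_2$, where $\psi_1$ is bounded, $\psi_2\in C^1(\mathbb R)$, and $\psi_2'$ has bounded variation on $\mathbb R$. Every bounded real analytic function is admissible, including the sigmoid of [14]. So are softplus, GELU and SiLU.

For admissible $\psi$, the orders of [7] can be improved at most by replacing $n$ with $n\log n$. This is Theorem 3.7, whose bounds hold for infinitely many $n$ and, for the function itself, assume $|N'|\le n$. Theorem 3.10 gives an admissible $\psi$ satisfying (1.2) for which this improvement takes place. Theorem 3.11 shows that neither part of admissibility can be omitted.

## 2. Preliminaries

We write $\|\cdot\|$ for the uniform norm on $[-1,1]$ and put $\|f\|_{C^r}=\max_{j\le r}\|f^{(j)}\|$, where $r$ is a natural number. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $\mathbb R$. Constants $C$ may change from line to line and never depend on $n$.

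We need the following known results.

**Theorem 2.1.**

(1) (Jackson [3]) *If $g\in C^Q(I)$ on a compact interval $I$ and $d\ge2Q$, then some polynomial of degree at most $d$ is within $(2|I|/d)^Q\sup_I|g^{(Q)}|$ of $g$ on $I$.*

(2) (Markov [2]) *If a polynomial of degree at most $d$ is bounded by $1$ on $[0,1]$, then its coefficient of $x^k$ has modulus at most $(2d^2)^k$.*

(3) (Müntz [2]) *For $q\in\mathbb N$ and $\Lambda\subset\mathbb N$, the distance in $L^2[0,1]$ from $x^q$ to the span of $\{x^k:k\in\Lambda\}$ is $(2q+1)^{-1/2}\prod_{k\in\Lambda}|k-q|/(k+q+1)$.*

(4) (Fabry [16]) *If the exponents of a power series have density zero and its radius of convergence is finite and positive, then every point of the circle of convergence is singular.*

(5) (Schur polynomials; see [8]) *Let $z_1>\dots>z_n>0$, and let $l_1>\dots>l_n\ge1$ be integers. Then $\det(z_i^{l_j})/\det(z_i^{n-j})$ lies between $Z$ and $l_1^{n^2}Z$, where $Z=\prod_j z_j^{l_j-n+j}$.*

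(6) (Warren [18]) *A list of $M\ge v$ real polynomials of degree at most $d$ in $v$ variables takes at most $(4edM/v)^v$ sign vectors in $\{-1,1\}^M$.*

(7) (Spencer [17], with the rounding argument of [11]) *If $A$ is an $m\times m$ matrix with entries in $[-1,1]$ and $y\in\mathbb R^m$, then there is $q\in\mathbb Z^m$ with $\max_j|q_j-y_j|\le1$ and $\max_j|(A(q-y))_j|\le C\sqrt m$. The constant is absolute.*

Under (1.2), every polynomial of degree less than $n$ belongs to the $C^1$ closure of $\Psi^b_{\psi,n}$. This follows by taking divided differences in the weight, with a common step [7, 15].

Let $\tau_n$ be the de la Vallée Poussin operator on $2\pi$ periodic functions. It multiplies the $k$th Fourier coefficient by a number in $[0,1]$, which is $1$ for $|k|\le n$ and $0$ for $|k|\ge2n$. It commutes with differentiation, and

$$\|g-\tau_ng\|_\infty\le C_jn^{-j}\|g^{(j)}\|_\infty\qquad(j\ge0). \tag{2.1}$$

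In particular, using $\tau_{\lfloor n/2\rfloor}$, we have $\|g\|_\infty\le C_jn^{-j}\|g^{(j)}\|_\infty$ if $n\ge 2$ and all frequencies of $g$ exceed $n$ in modulus.

The next lemma is an elementary estimate of Turán type (compare [16]).

**Lemma 2.2.** *Let $z_1,\dots,z_m$ be distinct points of an interval $J\subset[0,1]$. Suppose that $c_j\in\mathbb C$ and $|\sum_jc_jz_j^k|\le S$ for $0\le k<m$. Then, for $\Phi\in C^{m-1}(J)$,*

$$\Big|\sum_jc_j\Phi(z_j)\Big|\le S\sum_{k<m}\frac{2^k}{k!}\sup_J|\Phi^{(k)}|.$$

*Proof.* Replace $\Phi$ by its Newton interpolation polynomial. The $k$th divided difference is bounded by $\sup_J|\Phi^{(k)}|/k!$. The moduli of the coefficients of $\prod_{j\le k}(z-z_j)$ have sum at most $2^k$. $\square$

We shall use this with $\Phi(z)=g(v-h\log z)$, where $h>0$. If $|g^{(j)}|\le A\Omega^j$ on $[v,\infty)$ for $j\le k$, the identity $z^k(d/dz)^k=\prod_{j<k}(z\,d/dz-j)$ gives

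$$|\Phi^{(k)}(z)|\le Az^{-k}(h\Omega+k)^k\qquad(0<z\le1). \tag{2.2}$$

Our examples place functions at widely separated scales.

**Lemma 2.3.** *Let $h_0,h_1,\dots$ be continuous on $\mathbb R$, bounded by $1$, and vanish at $0$ and at $\pm\infty$. Let $A_0=1$, and let each $A_i$ be sufficiently large in terms of its predecessors. Then $\sum_j|h_j(x/A_j)|\le2$ on $\mathbb R$. Moreover, the functions $J_i(x)=\sum_{j\ne i}|h_j(A_ix/A_j)|$, $i\ge1$, satisfy*

$$\sum_{i\ge1}J_i\le4\ \text{ on }[-1,1],\qquad\int_{-1}^1J_i\le2^{1-i}.$$

*Proof.* If $F,h\ge0$ are continuous and vanish at $0$ and $\pm\infty$, then $\sup_x(F(x)+h(\lambda x))$ tends to $\max(\sup F,\sup h)$ as $\lambda\to0$ or $\infty$. Put $E_i(x)=\sum_{j<i}|h_j(x/A_j)|$. By induction, every sufficiently large $A_i$ satisfies

$$\sup E_{i+1}<2,\qquad \sup_x\sum_{j=1}^iE_j(A_jx)<3,\qquad\int_{-1}^1E_i(A_ix)\,dx\le2^{-i},$$

and also $|h_i(y)|\le4^{-i}$ for $|y|\le A_{i-1}/A_i$. Then $J_i(x)\le E_i(A_ix)+4^{-i}$ on $[-1,1]$, and the assertions follow. $\square$

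## 3. Main results

We begin with the lower bound. As in [13], it rests on counting sign vectors. The difficulty is that $\psi$ has no algebraic structure and arbitrarily large coefficients may cancel. We control the cancellation by using the bound on the network near $x=0$, where all neurons are governed by the same Taylor series.

Let $\psi$ be admissible. After a translation we may take $b=0$. Let

$$\varphi(x)=\tfrac12\big(\psi'(x)-\psi'(-x)\big)=\sum_{k\ge1}\gamma_kx^k\qquad(x\text{ near }0).$$

A dilation of $\psi$ does not change $\Psi^0_{\psi,n}$, so we may assume that $|\gamma_k|\le6^{-k}$. Put $G(t)=\varphi(e^t)$. Then $|G(t)|\le e^t$ for $t\le1$. The even part $N_e$ of a network (1.1) satisfies

$$N_e'(e^t)=(\mu*G)(t), \tag{3.1}$$

where $\mu$ has the mass $c_i|a_i|$ at $-\log|a_i|$ for each $a_i\ne0$. Let $\mathcal M_n$ be the set of real measures $\mu$, supported on at most $n$ points, such that $|\mu*G|\le n$ on $(-\infty,0]$.

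For every $\omega\in C^2(\mathbb R)$ supported in $[0,1]$, we have

$$\|G*\omega\|_\infty\le\|G*\omega'\|_1\le C\|\omega''\|_\infty. \tag{3.2}$$

The first inequality holds because $G*\omega$ vanishes at $-\infty$. For the second, use $|G(t)|\le e^t$ when $t\le1$. When $t\ge1$, write $G=e^{-t}g'+G_2$, with $g$ bounded and $G_2$ of bounded variation. Integration by parts bounds the first contribution by $Ce^{-t}\|\omega''\|_\infty$. The second has $L^1$ norm at most $\operatorname{Var}(G_2)\|\omega\|_1$.

In Lemmas 3.1–3.5 we assume that $\varphi\not\equiv0$. We call $n$ *regular* if $|\gamma_k|\ge e^{-n^3}$ for at least $n$ indices $k$. These indices are necessarily less than $n^3$. The first lemma is related to Macintyre's gap theorem [12].

**Lemma 3.1.** *There are infinitely many regular $n$.*

*Proof.* Suppose not, and let $\Lambda=\{k:|\gamma_k|\ge e^{-k^2}\}$. Taking $n=\lceil X^{2/3}\rceil$, we see that $\Lambda$ has at most $X^{2/3}+1$ elements in $[1,X]$ for large $X$. Hence $\sum_{k\in\Lambda}1/k<\infty$.

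The series $\sum_{k\notin\Lambda}\gamma_kx^k$ is entire. Therefore $\sum_{k\in\Lambda}\gamma_kx^k$ continues analytically along the real axis, and it is entire by Theorem 2.1(4). So

$$F(x):=\frac1x\int_0^x\varphi=\sum_k\frac{\gamma_k}{k+1}x^k$$

is entire. It is bounded on $(0,\infty)$, since $\psi$ grows at most linearly.

Fix $q$ with $\gamma_q\ne0$. For an integer $J>q$ put $R=e^{J/2}$. The terms of $F(Rx)$ with $k>J$ and $k\notin\Lambda$ contribute at most $\sum_{k>J}e^{-k^2/2}\le1$ on $[0,1]$. Apply Theorem 2.1(3) to $(\Lambda\cup\{1,\dots,J\})\setminus\{q\}$. Since

$$\prod_{q<k\le J}\frac{k-q}{k+q+1}\ge(J+q+1)^{-2q-1},$$

we obtain $\|F(R\,\cdot)\|_{L^2[0,1]}\ge ce^{qJ/2}J^{-2q-1}-1$, with $c>0$ independent of $J$. This contradicts the boundedness of $F$. $\square$

From now until Theorem 3.7, $n$ is regular and sufficiently large in terms of $\psi$ and $r$. We put

$$K=n^3,\qquad Q=n^7.$$

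Let $B_p$ be the $(p+2)$-fold convolution of the uniform probability density on $[0,n^{-2}/(p+2)]$. It is a $C^p$ probability density supported in $[0,n^{-2}]$, and $\|B_p^{(j)}\|_\infty\le(6pn^2)^{j+1}$ for $j\le p$. For $B:=B_n$, this and (3.2) give

$$\|B^{(j)}\|_\infty\le n^{4j+4}\quad(j\le n),\qquad\|G*B\|_\infty\le\|G*B'\|_1\le n^{13}. \tag{3.3}$$

We first treat small weights.

**Lemma 3.2.** *Let $\lambda$ be a real measure supported on at most $n$ points of $[0,\infty)$, and let $s_k=\int e^{-ku}d\lambda(u)$. If $|\lambda*G*B*B|\le1$ on $(-\infty,0]$, then*

$$|s_k|\le3^ke^{n^4}\quad(k\ge K),\qquad|\lambda*G*B*B(t)|\le e^{2n^4+t}\quad(t\le0).$$

*Proof.* Adding zero masses if necessary, write $s_k=\sum_{j=1}^nc_jz_j^k$ with $1\ge z_1>\dots>z_n>0$. Let $S=\max_{K\le k<K+n}|s_k|$. Lemma 2.2, with coefficients $c_jz_j^K$ and $\Phi(z)=z^l$, gives $|s_{K+l}|\le3^lS$ for $l\ge0$. For $0<x\le1$,

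$$\lambda*G*B*B(\log x)=\sum_{k\ge1}\gamma_k\omega_ks_kx^k,\qquad \omega_k=\int e^{-kt}(B*B)(t)\,dt\in[e^{-k},1].$$

With $d=n^5$, the terms with $k>d$ contribute at most $2^{-d}S$. Theorem 2.1(2) therefore gives

$$|\gamma_k\omega_ks_k|\le(2d^2)^K(1+2^{-d}S)\qquad(k<K). \tag{3.4}$$

Choose $k_1<\dots<k_n<K$ with $|\gamma_{k_l}|\ge e^{-K}$. For $K\le k<K+n$, solve the system $z_j^k=\sum_l\xi_lz_j^{k_l}$, $1\le j\le n$, by Cramer's rule. After sorting, each exponent in a numerator is at least the corresponding exponent in the denominator. Since $z_j\le1$, Theorem 2.1(5) gives $|\xi_l|\le(2K)^{n^2}$. As $s_k=\sum_l\xi_ls_{k_l}$, we get

$$S\le n(2K)^{n^2}e^{2K}(2d^2)^K(1+2^{-d}S)\le\tfrac12e^{n^4}+\tfrac12S.$$

Thus $S\le e^{n^4}$, which proves the first assertion. The second follows by summing the series, using (3.4) for $k<K$. $\square$

An *$h$-cluster* of a finitely supported measure is its restriction to a maximal run of atoms whose consecutive distances are at most $h$. For $\mu\in\mathcal M_n$, let $\mu_-$ be the sum of the $1$-clusters whose first atom is at most $0$. Let $\mu_+=\mu-\mu_-$.

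**Lemma 3.3.** *Let $\mu\in\mathcal M_n$, and let $\mu_1,\mu_2,\dots$ be the $1$-clusters of $\mu_-$ from left to right. Then*

(1) $\sum_j\|\mu_j*B\|_1\le e^{n^6}$;

(2) $|\int e^{-ku}d\mu_+(u)|\le3^ke^{n^6}$ *for* $k\ge K$;

(3) $|\mu_-*G*B*B|\le n+1$ *on* $(-\infty,-n^6]$.

*Proof.* Put $Y_j=n+n^{13}\sum_{i<j}\|\mu_i*B\|_1$ and $\lambda=\mu-\sum_{i<j}\mu_i$. By (3.3), $|\lambda*G*B*B|\le Y_j$ on $(-\infty,0]$. Let $v\le0$ and $v'\le v+n-1$ be the first and last atoms of $\mu_j$. After translation by $v$, Lemma 3.2 gives

$$\Big|\int e^{-k(u-v)}d\lambda(u)\Big|\le3^{K+n}e^{n^4}Y_j\qquad(K\le k<K+n).$$

The function $\chi(u)=\int_{u-v'}^\infty B$ is $1$ at the atoms of $\mu_j$ and $0$ at the other atoms of $\lambda$. Fix $t$ and set

$$g(u)=e^{K(u-v)}\chi(u)B(t-u),\qquad\Phi(z)=g(v-\log z).$$

Then $|g^{(k)}|\le e^{n^4}n^4(3n^4)^k$ for $k\le n$, and $\Phi=0$ for $z\le e^{-n}$. By (2.2), the derivatives of $\Phi$ of order less than $n$ are at most $e^{n^4+Cn^2}$.

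Apply Lemma 2.2 to the measure $e^{-K(u-v)}d\lambda(u)$, in the variable $z=e^{v-u}$. It gives $|\mu_j*B(t)|\le e^{2n^4+Cn^3}Y_j$. The support of $\mu_j*B$ has length at most $n$, so $Y_{j+1}\le e^{3n^4}Y_j$. There are at most $n$ clusters. Hence every $Y_j$, including the one after the last cluster, is at most $e^{4n^5}$.

This proves (1) and shows that $|\mu_+*G*B*B|\le e^{4n^5}$ on $(-\infty,0]$. Lemma 3.2, applied to $\mu_+$, now gives (2) and (3). $\square$

For very large weights we need a much better estimate, whose exponent is proportional to the size of the cluster. We obtain it by an approximate deconvolution in the manner of Wiener's lemma.

**Lemma 3.4.** *There are $\xi\in\mathbb R$ and $T>0$, depending only on $\psi$, such that $\beta(t)=T^{-1}e^{\mathrm i\xi t}\mathbf 1_{[0,T]}(t)$ satisfies*

$$|\mu_-*B*B*\beta^{*Q}(t)|\le Cn\qquad(\mu\in\mathcal M_n,\ t\le-2n^8).$$

*Proof.* Fix a smooth probability density $\omega$ supported in $[0,1]$. The function $G*\omega'$ is integrable, and its expansion in powers of $e^t$ shows that it is not zero. Hence, for some $\xi$, a complex multiple $\nu$ of it satisfies $\int\nu(t)e^{-\mathrm i\xi t}dt=1$. For $w=\beta-\nu*\beta$ we have

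$$\|w\|_1\le\int|\nu(t)|\min(2,2|t|/T)\,dt.$$

Fix $T$ so large that $\|w\|_1\le1/2$. Telescoping gives

$$\beta^{*Q}=\nu*\kappa+w^{*Q},\qquad\kappa=\sum_{k=0}^{Q-1}w^{*k}*\beta^{*(Q-k)},\qquad\|\kappa\|_1\le2.$$

The norm $\int e^{-t/2}|\cdot|\,dt$ is submultiplicative under convolution and is finite for $\beta$ and $w$. Therefore

$$\int_{-\infty}^{-n^8}|\kappa|\le QC^Qe^{-n^8/2}\le2^{-Q}.$$

Let $U=\mu_-*B*B$. By Lemma 3.3, both $U$ and $U*\nu$ are bounded by $Cn^4e^{n^6}$, and $|U*\nu|\le Cn$ on $(-\infty,-n^6]$. For $t\le-2n^8$, splitting $\kappa$ at $-n^8$ gives $|U*\beta^{*Q}(t)|\le Cn+Cn^4e^{n^6}2^{-Q}\le Cn$. $\square$

**Lemma 3.5.** *Let $\mu\in\mathcal M_n$. If an $n^8$-cluster $\lambda$ of $\mu_-$ has $m$ atoms and first atom $v\le-n^{10}$, then $\|\lambda*B\|_\infty\le n^{16m}$.*

*Proof.* The kernel $E=B*B*\beta^{*Q}$ is supported in $[0,n^8]$, so its convolutions with different $n^8$-clusters have disjoint supports. The support of $\lambda*E$ lies in $[v,v+n^9]\subset(-\infty,-2n^8]$. Thus $\|\lambda*E\|_1\le Cn^{10}$ by Lemma 3.4.

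Let $s=\mathrm i\xi+kn^{-10}$ with $0\le k<m$. Then $\int E(t)e^{-st}dt\to1$ as $n\to\infty$, uniformly in $k$. Integrating $\lambda*E$ against $e^{-s(t-v)}$, we find

$$\Big|\int e^{-s(u-v)}d\lambda(u)\Big|\le n^{11}.$$

Apply Lemma 2.2 to $e^{-\mathrm i\xi(u-v)}d\lambda(u)$, in the variable $z=e^{-(u-v)/n^{10}}\in[1/2,1]$. Take $\Phi(z)=e^{\mathrm i\xi(u-v)}B(t-u)$. By (2.2) and (3.3), $|\Phi^{(k)}|\le n^{4+15k}$ on $[1/2,1]$ for $k<m$. Hence $|\lambda*B(t)|\le e^2n^{15m}\le n^{16m}$. $\square$

We can now count sign vectors. Put

$$\alpha=2r+2,\qquad M=\lceil(2r+90)\,n\log_2n\rceil,\qquad\Xi=B*B*B_Q.$$

If $\varphi\equiv0$, we call every $n$ regular; the next lemma is then trivial.

**Lemma 3.6.** *Let $\zeta_1,\dots,\zeta_M$ be probability densities on $[-1,0]$, and let $y_1,\dots,y_M\in\mathbb R$. There is $\varepsilon\in\{-1,1\}^M$ such that no $\mu\in\mathcal M_n$ satisfies*

$$\varepsilon_p\Big(\int(\mu*G*\Xi')\,\zeta_p-y_p\Big)\ge n^{-\alpha}\qquad\text{for all }p. \tag{3.5}$$

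*Proof.* We approximate $\mu*G*\Xi'$ on $[-1,0]$ by expressions that are polynomials in the parameters of $\mu$.

Let $\mu_+$ have masses $c_j$ at the points $-\log z_j$. Its contribution is

$$\sum_{k\ge1}\gamma_k\Big(\sum_jc_jz_j^k\Big)e^{kt}\int e^{-ks}\Xi'(s)\,ds.$$

By Lemma 3.3(2), the terms with $k>Q$ contribute at most $n^8e^{n^6}2^{-Q}$. The rest is a polynomial of degree at most $Q+1$ in the $c_j$ and $z_j$.

Next let $\Gamma=G*B'*B_Q$. By (3.3), $\|\Gamma\|_1\le n^{13}$ and $\|\Gamma^{(Q)}\|_\infty\le n^{10Q}$. For each integer $k$ put $I_k=[-k-n^9-1,-k]$. By Theorem 2.1(1), we can fix a polynomial $P_k$ of degree at most $n^{20}$ with $|\Gamma-P_k|\le2^{-Q}$ on $I_k$. Define

$$\mathcal K_m=\Big\{k\in\mathbb Z:\ -n^{10}\le k\le0\ \text{ or }\int_{I_k}|\Gamma|>n^{-16m-\alpha-2}\Big\}.$$

Since $\sum_k\int_{I_k}|\Gamma|\le n^{23}$, this set has at most $n^{(\alpha+42)m}$ elements.

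Let $\lambda$ be an $n^8$-cluster of $\mu_-$, with masses $c_j$ at $u_1<\dots<u_m$, and let $k=\lfloor u_1\rfloor$. Its contribution is $(\lambda*B)*\Gamma$, which on $[-1,0]$ involves only the values of $\Gamma$ on $I_k$. If $k\notin\mathcal K_m$, this contribution is at most $n^{-\alpha-2}$ by Lemma 3.5, and we discard it. If $k\in\mathcal K_m$, we replace it by $\sum_jc_j(B*P_k)(t-u_j)$. By Lemma 3.3(1), the error is at most $e^{n^6}2^{-Q}$.

The sum of all these errors is less than $n^{-\alpha}$. Let the *type* of $\mu$ consist of the number of atoms of $\mu_+$ and the list of pairs $(m,k)$ of the retained clusters. The numbers $m$ have sum at most $n$, so the number of types is at most

$$(n+1)2^nn^{(\alpha+42)n}\le n^{(\alpha+43)n}.$$

For a fixed type, every $\varepsilon$ satisfying (3.5) is a sign vector of $M$ fixed polynomials of degree at most $n^{20}+1$ in $2n$ variables. By Theorem 2.1(6), there are at most $n^{42n}$ such vectors. The total is at most $n^{(2r+87)n}<2^M$. $\square$

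Our first main theorem is the lower bound.

**Theorem 3.7.** *For each $r\ge1$ there is $c_r>0$, depending only on $r$, with the following property. Let $\psi$ be admissible and $b\in\mathbb R$. For infinitely many $n$ there is $f$ with $\|f\|_{C^r}\le1$ such that every $N\in\Psi^b_{\psi,n}$ satisfies*

$$\|f'-N'\|\ge\frac{c_r}{(n\log n)^{r-1}},\qquad\text{and}\qquad\|f-N\|\ge\frac{c_r}{(n\log n)^r}\ \text{ if }\|N'\|\le n. \tag{3.6}$$

*If $c_r$ is replaced by any positive sequence $\delta_n\to0$, then one $f\in C^r[-1,1]$ serves for infinitely many $n$.*

*Proof.* We prove the following claim. Let $n$ be large and regular, and let $f_0$ be even with $\|f_0\|_{C^r}\le1$. Then there is an even $q$ with $\|q\|_{C^r}\le1$ such that, for $1/n\le\eta\le1$, the function $f=f_0+\eta q$ satisfies (3.6) with $N_e$ in place of $N$ and $\eta c_r$ in place of $c_r$. Passing to the even part increases none of the norms in (3.6), so the same bounds then hold for $N$.

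Fix a smooth probability density $\zeta$ supported in $[1/3,2/3]$. For $1\le p\le M$ put

$$\zeta_p(t)=M\zeta(Mt+p),\qquad Z_p(t)=\int\zeta_p(t+s)\Xi(s)\,ds,\qquad\mathcal L_p(g)=-\int g'(e^t)Z_p'(t)\,dt.$$

Each $Z_p$ is a probability density supported where $Mt+p\in[1/4,3/4]$. Also $\|Z_p^{(j)}\|_1\le M^j\|\zeta^{(j)}\|_1$. Estimating directly, and again after one integration by parts, we get

$$|\mathcal L_p(g)|\le C_0\min\big(M\|g'\|,\,M^2\|g\|\big) \tag{3.7}$$

with an absolute constant $C_0$. By (3.1), $\mathcal L_p(N_e)=\int(\mu*G*\Xi')\zeta_p$.

Take $\varepsilon$ from Lemma 3.6 with $y_p=\mathcal L_p(f_0)$. Fix a smooth $\rho$ supported in $(0,1)$ with $\rho(y)=y^2$ on $[1/4,3/4]$. Define an even function $q$ by $q(0)=0$ and

$$q(e^t)=\kappa_rM^{-r}\sum_p\varepsilon_p\,\rho(Mt+p),$$

where $\kappa_r>0$ depends only on $r$ and ensures $\|q\|_{C^r}\le1$. On the support of $Z_p$,

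$$\varepsilon_p\frac d{dt}q'(e^t)=\kappa_rM^{-r}e^{-t}\big(2M^2-2M(Mt+p)\big)\ge\kappa_rM^{2-r}.$$

Hence $\varepsilon_p\mathcal L_p(q)\ge\kappa_rM^{2-r}$.

If $\|N_e'\|>n$, then $\|f'-N_e'\|>n-2$ and there is nothing to prove. Otherwise $\mu\in\mathcal M_n$, so (3.5) fails for some $p$. For that $p$, since $M\le n^2$,

$$\varepsilon_p\mathcal L_p(f-N_e)\ge\eta\kappa_rM^{2-r}-n^{-\alpha}\ge\tfrac12\eta\kappa_rM^{2-r}.$$

Together with (3.7), this proves the claim. Lemma 3.1 and the choice $f_0=0$, $\eta=1$ give the first assertion.

For the second assertion we construct $f=\sum_k\eta_kq_k$ with $0<\eta_k\le2^{-k}$. Once $\eta_k$ is chosen, take a large regular $n_k>n_{k-1}$ with $1/n_k\le\eta_k$ and $\delta_{n_k}\le c_r\eta_k/2$. Obtain $q_k$ from the claim with $f_0=\sum_{j<k}\eta_jq_j$. Require the later coefficients to satisfy $\sum_{j>k}\eta_j\le\frac12c_r\eta_k(n_k\log n_k)^{-r}$. The triangle inequality gives the bounds at every $n_k$. $\square$

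For monotone sigmoids, no condition on the derivative of the network is needed.

**Corollary 3.8.** *Let $\sigma$ be real analytic and of bounded variation on $\mathbb R$, and let $b\in\mathbb R$. For infinitely many $n$ there is $g$ with $\|g\|_{C^r}\le1$ such that $\|g-H\|\ge c_{r+1}(n\log n)^{-r}$ for every $H\in\Psi^b_{\sigma,n}$.*

*Proof.* A primitive $\psi$ of $\sigma$ is admissible. The odd part of $H$ equals $N_e'$ for some $N\in\Psi^b_{\psi,n}$. Apply the claim in the preceding proof with $r+1$, $f_0=0$ and $\eta=1$, and take the odd function $g=f'$. $\square$

Now we show that the logarithm cannot be removed. Storing a list of functions inside the activation function is the idea of Maiorov and Pinkus [14], who select an entry by a threshold. Here we must select it by a weight, and such a neuron also displays all earlier entries, compressed near $x=0$.

Put $D=x\,d/dx$ and $\theta=2\arctan x$. Then

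$$D=\sin\theta\,\frac d{d\theta},\qquad\frac d{dx}=(1+\cos\theta)\frac d{d\theta}.$$

An *operator of order $d$* is a map $Pg=p(D)g+\tilde p(D)[g(-\,\cdot)]$, where $p,\tilde p$ are real polynomials of degree at most $d$. These operators commute with each other and with dilations.

Let $\mathcal T_d$ be the span of $\theta$, $\sin k\theta$ and $1-\cos k\theta$ for $1\le k\le d$, regarded as functions of $x$. Define

$$U_0=\theta+\tfrac12(1-\cos\theta)=2\arctan x+\frac{x^2}{1+x^2}=\sum_{k\ge1}u_kx^k\quad(|x|<1).$$

This function is bounded and strictly increasing, and $0<|u_k|\le2$. For $j\ge1$, $D^j\theta$ is a sine polynomial of exact degree $j$. Likewise, $D^{j-1}(1-\cos\theta)$ is a cosine polynomial of exact degree $j$ that vanishes at $0$. Hence every element of $\mathcal T_d$ is $PU_0$ for an operator $P$ of order $d$.

**Lemma 3.9.** *Let $U_i\in\mathcal T_{d_i}$ for $i\ge1$. Let $A_0=1$, and let each $A_i$, $i\ge1$, be sufficiently large. Then*

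$$\sigma(x)=\sum_{i\ge0}U_i(x/A_i) \tag{3.8}$$

*is real analytic on $\mathbb R$, and $\sigma^{(k)}(0)\ne0$ for $k\ge1$. Let $\Sigma_m$ be the closure in $C[-1,1]$ of the functions $c_0+\sum_{j=1}^mc_j\sigma(a_jx)$. If $T$ is a trigonometric polynomial of degree at most $d$ in $\theta$, $a\ge1$ and $n\ge1$, then $x\mapsto T(ax)$ is within*

$$8a(2d+1)3^d\,2^{-n}\|T\|_\infty$$

*of $\Sigma_m$ for some $m\le n+Ca^{1/2}(d+\log2a)$.*

*Proof.* Write $U_i=P_iU_0$ and $P_ix^k=\pi_i(k)x^k$. Since $\pi_i(k)$ grows at most polynomially in $k$, we may require

$$A_i\ge\max(2^{d_i},16^{i+1}),\qquad|\pi_i(k)|\le A_i^{k/2}\quad(i,k\ge1).$$

Then $|U_i(z/A_i)|\le4|z|A_i^{-1/2}$ for $|z|\le A_i^{1/2}/2$. So (3.8) converges locally uniformly in the strip $|\operatorname{Im}z|<1$. Its Taylor coefficients $u_k(1+\sum_{i\ge1}\pi_i(k)A_i^{-k})$ are nonzero.

It follows that $\Sigma_n$ contains all polynomials of degree at most $n$. Difference quotients with the weights $\pm ae^{jh}$ also show that

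$$(P\sigma)(ax)\in\Sigma_{2d+2}\quad\text{for }a>0\text{ and every operator }P\text{ of order }d. \tag{3.9}$$

Write $T_0=T-T(0)=PU_0=\sum_{k\ge1}t_kx^k$. For a finite word $w$ in the positive integers, let $P_w$, $A_w$ and $\pi_w$ be the products of the corresponding $P_i$, $A_i$ and $\pi_i$. Including the empty word, $\sum_wA_w^{-1/4}\le2$. Applying $P_wP$ to (3.8) gives

$$(P_wT_0)(ax/A_w)=(P_wP\sigma)(ax/A_w)-\sum_{i\ge1}(P_{wi}T_0)(ax/A_{wi}).$$

Start with the empty word, and use this identity as long as $A_w<16a^2$. There are at most $4a^{1/2}$ such words. For each of them, $P_wP$ has order at most $d+\log_2(16a^2)$. By (3.9), the resulting terms in $\sigma$ need at most $Ca^{1/2}(d+\log2a)$ neurons.

What remains is a sum of terms $\pm\sum_kt_k\pi_w(k)(ax/A_w)^k$ over distinct words with $A_w\ge16a^2$. Write this sum as $\sum_kr_kx^k$. For these words,

$$|\pi_w(k)|(2a/A_w)^k\le(2aA_w^{-1/2})^k\le4aA_w^{-1/2}2^{-k}.$$

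Therefore

$$\sum_k|r_k|2^k\le8a\sum_k|t_k|2^{-k}\le8a(2d+1)3^d\|T\|_\infty.$$

The last step uses that the norm $\sum_k|t_k|2^{-k}$ of power series is submultiplicative and equals $3$ for $e^{\pm\mathrm i\theta}=(1\pm\mathrm ix)/(1\mp\mathrm ix)$. Truncating $\sum r_kx^k$ at degree $n$ finishes the proof. $\square$

Our second main theorem shows that Theorem 3.7 and Corollary 3.8 are sharp.

**Theorem 3.10.** *There is an admissible convex function $\psi$, satisfying (1.2) with $b=0$, with the following property. For every $r\ge1$, $f\in C^r[-1,1]$ and $n\ge2$, some $N\in\Psi^0_{\psi,n}$ satisfies*

$$\|f-N\|\le\frac{C_r\|f\|_{C^r}}{(n\log n)^r}\qquad\text{and}\qquad\|f'-N'\|\le\frac{C_r\|f\|_{C^r}}{(n\log n)^{r-1}}.$$

*Its derivative $\psi'$ is a bounded, strictly increasing analytic function, and the networks $\Psi^0_{\psi',n}$ attain the first of these orders.*

*Proof.* **Step 1: the activation function.** For each level $\ell\ge8$ put, within this proof,

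$$M=2^\ell,\qquad n=\lceil M/\ell\rceil,\qquad a=M^{1/2}\le n.$$

Let $e_1,e_2,\dots$ list the functions $\cos kx$ and $\sin kx$ with $n<k<2M$. Let $k_\lambda$ be the frequency of $e_\lambda$. A *block* is a sum $\sum q_\lambda e_\lambda$ over an interval of indices, with integer coefficients satisfying $\prod(2+|q_\lambda|)\le M^{1/2}$. In particular, $\sum|q_\lambda|\le M^{1/2}$.

Since $\sum_{q\in\mathbb Z}(2+|q|)^{-3}<1/2$, the sum of $\prod(2+|q_\lambda|)^{-3}$ over all nonempty integer strings is at most $1$. So at most $M^{3/2}$ strings are allowed, and there are at most $4M^{5/2}$ blocks. List the blocks level by level as $p_1,p_2,\dots$, repeating each block of level $\ell$ exactly $M$ times.

Fix a smooth $\chi_0$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $\chi_\ell(x)=\chi_0(x)-\chi_0(ax)$, which vanishes for $|x|\le1/a$. Let $p^{(-8)}$ denote the eighth periodic primitive of $p$ with mean zero. We use the operator

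$$L=D(D+1)\cdots(D+9),\qquad\text{that is,}\qquad Lv=(x^{10}v')^{(9)}.$$

For an entry $p_i$ of level $\ell$, define $v_i$ and $y_i$ by

$$v_i(0)=0,\qquad v_i'=M^{-3/2}x^{-10}\chi_\ell\,p_i^{(-8)},\qquad y_i=Lv_i=M^{-3/2}\big(\chi_\ell\,p_i^{(-8)}\big)^{(9)}.$$

Leibniz's rule gives $\|y_i\|_\infty\le C$. Also

$$\|v_i'\|_\infty\le CM^{-3/2}a^{10}n^{-8}M^{1/2}\le CM^{-4}\ell^8.$$

The function $dv_i/d\theta$ is smooth and periodic in $\theta$, and obeys the same bound. Choose a trigonometric polynomial $w_i$ within $M^{-4}$ of it in the periodic $C^9$ norm, and set $U_i=\int_0^\theta(w_i+\|w_i\|_\infty)$. Then $U_i$ is nondecreasing and belongs to some $\mathcal T_{d_i}$. Since $L$ is a combination of $(d/d\theta)^j$, $1\le j\le10$, with bounded coefficients,

$$\|U_i\|_\infty+\|LU_i-y_i\|_\infty\le CM^{-4}\ell^8. \tag{3.10}$$

Level $\ell$ has at most $4M^{7/2}$ entries, so $\sum_i\|U_i\|_\infty<\infty$. The functions $LU_i$, $i\ge0$, are uniformly bounded. They vanish at $0$ and $\pm\infty$, because $L$ has the factor $D$.

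Choose $A_i$ so large that Lemma 3.9 applies, and that Lemma 2.3 applies to a fixed multiple of the $LU_i$. The resulting $\sigma$ is analytic, bounded and strictly increasing. Define

$$\psi(x)=1+\int_0^x\big(\sigma(t)-\sigma(-\infty)\big)\,dt.$$

This function is admissible and convex, and it satisfies (1.2) with $b=0$.

**Step 2: splitting the target.** Let $\|f\|_{C^r}\le1$, and let $\ell$ be large in terms of $r$. Constants now depend only on $r$. Call a function $h$ *good* if some $H\in\Sigma_{Cn}$ satisfies

$$\|h'-H\|\le CM^{1-r},\qquad\Big\|\int_0^x(h'-H)\Big\|\le CM^{-r}.$$

It suffices to prove that $f$ is good. Indeed, affine functions lie in the $C^1$ closure of $\Psi^0_{\psi,2}$, so every primitive of $H$ lies in the $C^1$ closure of $\Psi^0_{\psi,Cn+2}$. If $n'$ neurons are available, the largest $\ell$ with $Cn+2\le n'$ has $M\ge cn'\log n'$. Bounded values of $n'$ are covered by $N=0$. The assertion about $\psi'$ follows by applying the derivative estimate to a primitive of $f$.

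Take a $2\pi$ periodic $W$, with $C^{r+8}$ norm at most $C$, such that $g:=W^{(8)}$ equals $f$ on $[-1,1]$. Put $R=W-\tau_nW$. By (2.1), $\|R^{(j)}\|_\infty\le Cn^{j-r-8}$ for $j\le r+8$. On $[-1,1]$,

$$f=\tau_ng+\big(\chi_0(a\,\cdot)R\big)^{(8)}+(\chi_\ell R)^{(8)}=:f_1+f_2+f_3.$$

By Bernstein's inequality, the Taylor polynomial of $f_1'$ of degree $12n-1$ has error at most $C(2n)^{12n}/(12n)!\le C2^{-n}$. So $f_1$ is good.

The function $f_2$ is supported in $|x|\le2/a$, and $\|f_2^{(j)}\|_\infty\le Cn^{j-r}\le Ca^{j-r}$ for $j\le r$. Thus $f_2(x)=F(2\arctan ax)$ for a periodic $F$ with $C^r$ norm at most $Ca^{-r}$. Let $\tilde f_2(x)=(\tau_{\lceil a\rceil}F)(2\arctan ax)$. By (2.1),

$$\|f_2-\tilde f_2\|\le CM^{-r},\qquad\|f_2'-\tilde f_2'\|\le CM^{1-r}.$$

Moreover $\tilde f_2'(x)=T(ax)$, where $T=a(1+\cos\theta)(\tau_{\lceil a\rceil}F)'(\theta)$ has degree at most $2\lceil a\rceil$ and norm at most $C$. Lemma 3.9 approximates it within $Ca^29^a2^{-n}\le CM^{-r}$, using $n+CM^{3/4}\le Cn$ neurons. So $f_2$ is good.

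**Step 3: writing the remainder in blocks.** Let $g_1=R^{(8)}=g-\tau_ng$ and $\eta=M^{-r-1/2}$. The polynomial $\tau_Mg_1$ is a combination of the $e_\lambda$. By Bernstein's inequality, the norm of any such combination is at most twice its maximum modulus on $16M$ equally spaced points.

Apply Theorem 2.1(7) to the matrix of values of the $e_\lambda$ at these points, padded with zero columns. It rounds the coefficients of $\eta^{-1}\tau_Mg_1$ to integers $q_\lambda$ such that $p=\sum q_\lambda e_\lambda$ satisfies $\|\tau_Mg_1-\eta p\|_\infty\le CM^{-r}$. By (2.1), Bernstein's inequality and Parseval's identity,

$$\|g_1-\eta p\|_\infty\le CM^{-r},\qquad\|g_1'-\eta p'\|_\infty\le CM^{1-r},\qquad\sum_\lambda\Big(\frac{k_\lambda}{2M}\Big)^{2r}q_\lambda^2\le CM. \tag{3.11}$$

All frequencies of $R-\eta p^{(-8)}$ exceed $n$ in modulus, so its $j$th derivative is at most $Cn^{j-8}M^{-r}$ for $j\le8$. Since $a\le n\le M$, Leibniz's rule shows that $\tilde f_3=\eta(\chi_\ell\,p^{(-8)})^{(8)}$ satisfies

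$$\|f_3-\tilde f_3\|\le CM^{-r},\qquad\|f_3'-\tilde f_3'\|\le CM^{1-r}. \tag{3.12}$$

We claim that $p$ is a sum of at most $Cn$ blocks. A term with $2+|q_\lambda|>M^{1/4}$ splits into at most $C|q_\lambda|M^{-1/4}\le Cq_\lambda^2M^{-1/2}$ blocks of one term each. By (3.11), these terms need at most $CM^{1/2}\ell^{2r}\le Cn$ blocks altogether.

Replace those coefficients by zero. Read the remaining string from left to right, and close a block as soon as its product $\prod(2+|q_\lambda|)$ reaches $M^{1/4}$. Each product is then at most $M^{1/2}$. By (3.11),

$$\sum_\lambda\log(2+|q_\lambda|)\le\sum_\lambda\log\Big(2+\Big(\frac{k_\lambda}{2M}\Big)^r|q_\lambda|\Big)+r\sum_\lambda\log\frac{2M}{k_\lambda}\le CM.$$

So this procedure gives at most $1+CM/\ell\le Cn$ blocks, including the last one. The claim follows.

**Step 4: selecting the blocks.** Every block is listed $M\ge Cn$ times. Hence $p=\sum_{i\in I}p_i$ for a set $I$ of at most $Cn$ distinct indices of level $\ell$. All these indices exceed $M/2$, because the preceding level has at least $M/2$ entries. We have $\tilde f_3'=M^{1-r}\sum_{i\in I}y_i$. Put

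$$H(x)=M^{1-r}\sum_{i\in I}(L\sigma)(A_ix).$$

By (3.9), $H\in\Sigma_{Cn}$. With $J_i$ as in Lemma 2.3, (3.8) and (3.10) give

$$|H-\tilde f_3'|\le CM^{1-r}\Big(M^{-3}\ell^8+\sum_{i\in I}J_i\Big).$$

By Lemma 2.3, the right side is at most $CM^{1-r}$ on $[-1,1]$. Its integral over $[-1,1]$ is at most $CM^{1-r}(M^{-3}\ell^8+2^{-M/2})\le CM^{-r}$. Together with (3.12), this shows that $f_3$ is good. Hence $f$ is good. $\square$

Finally, we show that (1.2) alone permits much faster convergence, and that both parts of admissibility are needed.

**Theorem 3.11.** *Each of the following holds for some $\psi$ satisfying (1.2) with $b=0$. Distances are measured in $C^1[-1,1]$.*

(1) *Given any positive sequence $\delta_n$, the function $\psi$ is bounded and strictly increasing, and every $f\in C^2[-1,1]$ with $\|f''\|\le1$ has distance at most $\delta_n$ from $\Psi^0_{\psi,n}$ for all $n\ge4$.*

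(2) *The function $\psi$ is real analytic with bounded derivative, and every $f\in C^1[-1,1]$ has distance at most $C2^{-n/16}\|f'\|$ from $\Psi^0_{\psi,n}$ for all $n\ge2$.*

*Proof.* (1) The set of $f$ with $f(0)=f'(0)=0$ and $\|f''\|\le1$ is precompact in $C^1$. For each $k\ge2$, choose a finite $\delta_{k+2}/2$-net for it, consisting of smooth functions supported in $(-2,2)\setminus\{0\}$. List these nets consecutively as $w_1,w_2,\dots$, and let $k_j\to\infty$ be the corresponding values of $k$. Put

$$\psi(x)=1+U_0(x)+\sum_j\alpha_j^{k_j}w_j(x/\alpha_j).$$

The $j$th term vanishes near $0$, and its $C^{k_j-1}(\mathbb R)$ norm tends to zero with $\alpha_j$. Therefore, if $\alpha_j$ decreases fast enough, $\psi$ is smooth, bounded and strictly increasing, and satisfies (1.2).

We may also require that the terms before the $j$th vanish on $[-\alpha_j,\alpha_j]$, and that those after it have total $C^1$ norm at most $\alpha_j^{k_j}\delta_{k_j+2}/4$. Let $P$ be the Taylor polynomial of $1+U_0$ of degree $k_j$. For small enough $\alpha_j$, the function $\alpha_j^{-k_j}(\psi-P)(\alpha_jx)$ is within $\delta_{k_j+2}/2$ of $w_j$. Its sum with any affine function is one neuron plus a polynomial of degree at most $k_j$. This sum lies in the closure of $\Psi^0_{\psi,k_j+2}$, which proves (1).

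(2) Let $h_0=\frac12DU_0$. Choose trigonometric polynomials $h_1,h_2,\dots$ in $\theta$, bounded by $1$ and vanishing at $\theta=0,\pi$, whose restrictions are dense in the unit ball of $\{v\in C[-1,1]:v(0)=0\}$. Define $\psi$ by $\psi(0)=1$ and $\psi'(x)=\sum_jh_j(x/A_j)$, with rapidly growing $A_j$. As in the first part of the proof of Lemma 3.9, $\psi$ is analytic and satisfies (1.2). By Lemma 2.3, $|\psi'|\le2$.

Given $v$ in this unit ball, choose sixteen distinct indices $i\ge1$ with $\|v-h_i\|\le1/4$. By Lemma 2.3, the average of the sixteen functions $\psi'(A_ix)$ is within $1/4+4/16=1/2$ of $v$. The error again vanishes at $0$, so the procedure can be repeated. Starting from $f'-f'(0)$, after $m$ rounds we have used $16m$ neurons and the error is at most $2^{1-m}\|f'\|$. Integrate, and use two more neurons for the affine part. $\square$

The function $\psi$ of Theorem 3.10 is unbounded. We do not know whether a bounded analytic activation function can gain the full logarithmic factor for the function and its derivative at the same time.
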